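# Self-triggered Coordination under a Fixed Denial-of-Service Signal: Vulnerable Tunings and a Universal Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-triggered protocol of Senejohnny, Tesi and De Persis is known to reach practical consensus when Denial-of-Service (DoS) attacks are infrequent compared with the polls of the agents. We study how far this requirement can be relaxed, with the protocol unchanged, when the DoS signal is fixed independently of the tuning parameter ε. Suppose that the duty cycle of the signal is below one. If its frequency is bounded, however high, consensus is reached from all initial conditions for every ε outside a discrete set, whose worst-case size we determine up to a subpolynomial factor. If the number of attacks up to time $t$ is $o(t^2)$, the same holds for almost every ε. Some frequency restriction is nevertheless necessary. We construct one signal, with arbitrarily small total duration and $t^{O(\log\log t)}$ attacks up to time $t$, under which consensus fails from some initial condition on every connected graph and for every ε.

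## I. Introduction

Agents that coordinate over a shared medium are exposed to jamming, and a designer needs to know how much of it they can withstand. A standard model, due to De Persis and Tesi [3], limits the average frequency and duration of the attacks. In this model, Senejohnny, Tesi and De Persis [1] analyzed a DoS-aware version of the ternary protocol of [2]. They proved practical consensus under the *Persistency-of-Communication* (PoC) condition

$$\frac1{\tau_d}+\frac{\Delta_*}{\tau_f}<1. \tag{1}$$

Here $1/\tau_d$ bounds the duty cycle, $1/\tau_f$ bounds the attack frequency, and the retry period $\Delta_*$ is proportional to a tuning parameter ε.

Later work regards conditions of this type as tight, both for link-wise attacks [4] and for single control loops [5]. The evidence includes a train of pulses placed on the transmission times. Subsequent designs have therefore changed the protocol. Cetinkaya, Kikuchi, Hayakawa and Ishii [6] randomize every transmission time and obtain almost sure consensus at any attack frequency, provided that the duty cycle is below one. Sun, Lu, Ho and Li [7] adapt the sampling interval to online estimates of the attack.

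The pulse train, however, is built for a given ε. We ask how many values of ε a single DoS signal can defeat. Call ε *vulnerable* if the protocol of [1] fails to reach consensus from some initial condition. For duty cycles below one, we obtain the following picture.

| Attacks up to time $t$ | Vulnerable values of ε |
|---|---|
| $t/\tau_f+O(1)$, any $\tau_f>0$ | Discrete. For a fixed graph and duty bound, $F^{1+o(1)}$ of them have $\Delta_*\le F\tau_f$ in the worst case. |
| Any superlinear budget | Can be uncountable. |
| $o(t^2)$ | Measure zero. |
| $t^{O(\log\log t)}$ | Can be all of $(0,\infty)$, with arbitrarily small total jamming time. |

Thus (1) can be dropped outside a discrete set of tunings. The last row shows that the frequency assumption itself cannot be dropped. It also strengthens the observation in [1] that *Persistency-of-Excitation* (PoE) [15] does not imply consensus, since one signal now serves for all graphs and tunings. Finally, we show that for generic tunings and starting times, consensus is guaranteed exactly when the total DoS-free time is infinite.

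The proofs borrow from number theory. The link between dilated periodic functions and sums of greatest common divisors is classical [8], and we use the estimate of de la Bretèche and Tenenbaum [9]. Our jammer uses the quadratic-residue construction of Green and Ruzsa [10], glued digit by digit as in constructions of Besicovitch sets [11]. The argument for generic starting times follows the second-moment method of doubly metric approximation [12]. The opposite extremal problem, on large sets containing no infinite arithmetic progression, is studied in [13].

Section II sets up the problem. Section III states and proves the results, Section IV works out an example, and Section V lists what remains open.

*Notation.* We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, $e(z)=e^{2\pi\mathrm i z}$, and $\mathbb Z_Q$ for the integers modulo $Q$. For reals $p,q>0$, $\gcd(p,q)$ is the largest $g>0$ with $p,q\in g\mathbb Z$. It is $0$ if $p/q$ is irrational.

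## II. Problem Formulation

### A. Distributed Control System

Let $G$ be a connected undirected graph on $n\ge2$ nodes, with Laplacian $L$, neighbor sets $\mathcal N_i$ and degrees $d_i$. Let $D_G$ be the number of distinct degrees and $d_*$ their least common multiple. Given $\varepsilon>0$, put

$$\operatorname{ave}_i(x)=\sum_{j\in\mathcal N_i}(x_j-x_i),\qquad \Delta_i=\frac{\varepsilon}{4d_i},\qquad \Delta_*=\frac{\varepsilon}{4d_{\min}}.$$

The protocol of [1] is as follows. The states obey $\dot x_i=u_i$ with $x(t_0)=\bar x$, and every node makes its first poll at $t_0$. Except in Theorem 5, $t_0=0$. A poll of node $i$ is *active* if the medium is free and $|\operatorname{ave}_i|\ge\varepsilon$.

- After an active poll, the node sets $u_i=\operatorname{sign}(\operatorname{ave}_i)$ and polls again after $|\operatorname{ave}_i|/(4d_i)$ time units.
- After any other poll, it sets $u_i=0$ and polls again after $\Delta_i$ time units.

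We say that *consensus is reached* if $x(t)$ converges in finite time to a point of

$$\mathcal E=\{x\in\mathbb R^n:\ |\operatorname{ave}_i(x)|<\varepsilon\ \text{for all } i\}.$$

### B. Denial-of-Service

A *DoS signal* is a set $\Xi\subset\mathbb R_{\ge0}$ formed by attacks $\{h_m\}\cup[h_m,h_m+\tau_m)$, where $\tau_m\ge0$ and $h_{m+1}>h_m+\tau_m$. Only finitely many attacks start in any bounded interval. The medium is free on $\Theta=\mathbb R_{\ge0}\setminus\Xi$. Let $\Xi(\tau,t)$ and $\Theta(\tau,t)$ be the intersections of these sets with $[\tau,t]$, and let $\nu(\tau,t)$ count the $h_m$ in $[\tau,t)$.

**Assumption 1** (DoS frequency). For some $\eta\ge0$ and $\tau_f>0$, $\ \nu(\tau,t)\le\eta+(t-\tau)/\tau_f$ whenever $0\le\tau\le t$.

**Assumption 2** (DoS duration). For some $\kappa\ge0$ and $\tau_d>1$, $\ |\Xi(\tau,t)|\le\kappa+(t-\tau)/\tau_d$ whenever $0\le\tau\le t$.

Unlike [1], we do not require $\tau_f>\Delta_*$. Write $\sigma=1-1/\tau_d$. Let $\mathcal V=\mathcal V(G,\Xi)$ be the set of vulnerable ε, that is, those for which consensus is not reached from some $\bar x$. The known guarantee (1) reads as follows.

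**Theorem 1** [1]. Under Assumptions 1 and 2, $\mathcal V$ contains no $\varepsilon<4d_{\min}\sigma\tau_f$.

### C. Discussion

The set $\mathcal V$ describes an attacker who may know the graph and the protocol, and may even choose the initial condition, but whose signal does not depend on ε. Such signals correspond to the deterministic attacks of [6].

A jammer that listens to the medium can learn ε. Our positive results do not apply to it, whereas [6] also treats a communication-aware attacker. As in [1], clocks are exact. We claim no bound on the consensus time.

## III. Main Results

### A. Bounded DoS Frequency

Call $p>0$ a *trapped period*, with *trapped phase* $s\ge0$, if $s+kp\in\Xi$ for all integers $k\ge0$. Let $\mathcal P$ be the set of trapped periods. We first reduce the control problem to the study of $\mathcal P$. The proofs are collected in Section III-C.

**Proposition 1** (Traps). Let $\Xi$ be any DoS signal.

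(i) Every solution, for any $t_0$, has finitely many active polls. If it does not reach consensus, then some node $i$ polls at a trapped phase of $\Delta_i$. In particular, $\mathcal V\subset\bigcup_i4d_i\mathcal P$.

(ii) Suppose that $0\notin\Xi$, that $i,j$ are neighbors, and that $\Delta_i,\Delta_j\in\mathcal P$. Then for every $M>0$ there is $\bar x$ with $x_i(t)-x_j(t)\ge M$ for all $t\ge0$. In particular, $\varepsilon\in\mathcal V$.

The next result says that one signal can trap many periods only if they are arithmetically related.

**Proposition 2** (Common divisors). Under Assumptions 1 and 2, any $p_1,\dots,p_N\in\mathcal P$ satisfy

$$\frac1{N^2}\sum_{\alpha,\beta=1}^N\gcd(p_\alpha,p_\beta)\ \ge\ \frac{\sigma^2\tau_f}{8}. \tag{2}$$

**Theorem 2.** Given $\bar\varepsilon>0$, let $F=\bar\varepsilon/(4d_{\min}\tau_f)$ and $X=\max\{1,F/\sigma^2\}$. Under Assumptions 1 and 2,

$$\#\big(\mathcal V\cap(0,\bar\varepsilon]\big)\le C\,D_G\,X\,e^{\sqrt{\log X}},$$

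where $C$ is an absolute constant. Conversely, for every $G$, $\tau_f>0$ and $\tau_d>1$, some signal satisfying both assumptions has at least $\lfloor Fd_{\min}/d_*\rfloor$ vulnerable values in $(0,\bar\varepsilon]$. For fixed $G$ and $\tau_d$, the worst-case number is therefore $F^{1+o(1)}$ as $F\to\infty$.

**Remark 1.** The upper bound cannot be replaced by $O(F)$. Erdős [14] proved that the density $\rho(y)$ of integers with a divisor in $(y,2y]$ tends to zero as $y\to\infty$. For integer $y$, start an attack of length $1/\tau_d$ at each nonnegative integer with such a divisor. This periodic signal satisfies both assumptions, with $\tau_f=1/\rho(y)$. On a regular graph it blocks every poll for each of the $y$ integer periods in $(y,2y]$, while $F=2y\rho(y)=o(y)$.

**Remark 2.** Good tunings need not be irrational. Let $G$ be regular, and list $M$ periods of the form $g\ell\le F\tau_f$, where $g\le\sigma^2\tau_f/16$ is fixed and $\ell$ is prime. If $N$ of them are trapped, (2) gives $N^2\sigma^2\tau_f/8\le NF\tau_f+N^2g$, so $N\le16F/\sigma^2$.

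A single uniform draw from the list thus ensures consensus from all initial conditions with probability at least $1-16F/(\sigma^2M)$. For fixed $\tau_d$ and $M\ge F\ge2$, the order $F/M$ is optimal among lists in $[F\tau_f/2,F\tau_f]$. Indeed, pulses on all multiples of any $\lfloor F/2\rfloor$ such periods satisfy both assumptions.

### B. Unbounded DoS Frequency

We now remove Assumption 1.

**Theorem 3.**

(i) If Assumption 2 holds and $\liminf_{t\to\infty}\nu(0,t)/t^2=0$, then $\mathcal V$ has measure zero.

(ii) For every $G$ and every function $\chi$ with $\chi(t)/t\to\infty$, there is a signal with $|\Xi|\le1$ and $\nu(0,t)\le\chi(t)$ for all large $t$, such that $\mathcal V$ is uncountable.

To trap every period, the attacker assigns phases to periods so that the resulting progressions overlap heavily. Given an integer $K\ge1$, call an integer $Q\ge2$ *$K$-compressible* if there is a map $\psi:\mathbb Z_Q\to\mathbb Z_Q$ such that

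$$W=\{\psi(z)+kz:\ z\in\mathbb Z_Q,\ 0\le k\le K\}\quad\text{satisfies}\quad\#W\le Q/K^2.$$

**Proposition 3** (Trapping all periods). Let $1\le T_0<T_1<\cdots$ be integers, and let $Q_j$ be $T_j^2$-compressible for each $j\ge1$. There is a DoS signal $\Xi\subset[T_0,\infty)$ with

$$\mathcal P=(0,\infty),\qquad|\Xi|\le\sum_{j\ge1}\frac2{T_j},\qquad\nu(0,T_j)\le T_jQ_1\cdots Q_j.$$

**Theorem 4** (Universal jammer). There is an absolute constant $C$ such that, for every $\delta>0$, some DoS signal satisfies

$$|\Xi|\le\delta,\qquad \nu(0,t)\le t^{C\log\log t}\quad(t\ge16),$$

and has the following property. For every $G$, every edge $\{i,j\}$ and all $\varepsilon,M>0$, there is an initial condition with $x_i(t)-x_j(t)\ge M$ for all $t\ge0$. In particular, $\mathcal V=(0,\infty)$ on every graph.

We do not close the gap between $t^2$ and $t^{C\log\log t}$, but we can relate it to a known problem. Let $B_k(N)$ be the least size of a set of integers containing a $k$-term progression of each difference $1,\dots,N$. Bourgain observed that the statement

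$$\liminf_{N\to\infty}\frac{\log B_{\lceil N^c\rceil}(N)}{\log N}\ge1\quad\text{for all }c>0 \tag{3}$$

implies the Kakeya conjecture for upper Minkowski dimension; see [10, (1.1)]. We know of no published proof of (3).

**Corollary 1.** If Theorem 3(i) holds with $t^\gamma$ in place of $t^2$ for every $\gamma$, then (3) is true.

The last result shows that the failures in Theorem 4 depend on exact timing.

**Theorem 5** (Generic start). Fix $G$ and any DoS signal.

(i) If $|\Theta|=\infty$, then almost every ε has this property: for every $\bar x$, consensus is reached for almost every starting time $t_0\ge0$.

(ii) If $|\Theta|<\infty$, then for every ε there is a set of starting times of positive measure for which every poll is blocked.

**Remark 3.** The signal of Theorem 4 leaves at least one unit of free time in every window of length $1+\delta$. It therefore satisfies PoE as formulated in [1, Remark 1], and no tuning makes PoE sufficient for all initial conditions. For generic data, however, the distinction between digital and continuous communication disappears. The flow $\dot x=-\mathbf 1_\Theta(t)Lx$ has solution $e^{-|\Theta(0,t)|L}x(0)$, so it too reaches agreement from every state exactly when $|\Theta|=\infty$.

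### C. Convergence Analysis

*Proof of Proposition 1.* (i) We recall the Lyapunov argument of [1], [2]. For $V=\frac12x^\top Lx\ge0$ we have $\dot V=-\sum_iu_i\operatorname{ave}_i$, and $\operatorname{ave}_i$ changes at rate at most $2d_i$. Suppose that an active poll of node $i$ measures $|\operatorname{ave}_i|=a\ge\varepsilon$. Then $u_i\operatorname{ave}_i\ge a/2$ for the next $a/(4d_i)$ time units. Each active poll thus accounts for a decrease of at least $\varepsilon^2/(8d_i)$ in $V$, and there are finitely many of them.

Hence $x(t)$ equals a constant $x^*$ for large $t$. If $|\operatorname{ave}_i(x^*)|\ge\varepsilon$, all late polls of node $i$ lie in $\Xi$, because they would otherwise be active. These polls are spaced by $\Delta_i$.

(ii) Choose trapped phases $s_i,s_j$ of $\Delta_i,\Delta_j$, taking them equal if $d_i=d_j$. Let $R$ be large. Below, $O(1)$ denotes quantities bounded independently of $R$. Let $r_i$ be the first point of $s_i+\Delta_i\mathbb Z_{\ge0}$ that is at least $R/4$. Let $r_j$ be the first point of $s_j+\Delta_j\mathbb Z_{\ge0}$ that is at least $R/(4d_j)$.

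The vector $y$ with $y_i=R$ and all other entries zero has $\operatorname{ave}_i(y)=-Rd_i$ and $\operatorname{ave}_j(y)=R$. The range of $L$ consists of all zero-sum vectors, so there is $\bar x=y+O(1)$ with

$$\operatorname{ave}_i(\bar x)=-4d_ir_i,\qquad\operatorname{ave}_j(\bar x)=4d_jr_j.$$

Indeed, for $n\ge3$ a third coordinate absorbs the correction, and for $n=2$ the two prescribed values sum to zero.

Both polls at time $0$ are active. The next ones occur at $r_i$ and $r_j$, and from then on both nodes are blocked. For all $t$, therefore,

$$x_i(t)-x_j(t)\ge(\bar x_i-r_i)-(\bar x_j+r_j)\ge R/2-O(1).$$

Finally, $x_i-x_j$ is bounded on $\mathcal E$, since the kernel of $L$ consists of the constant vectors. So consensus fails for large $R$. ∎

The proofs of Proposition 2 and Theorem 3(i) use the same test functions. Let $\Lambda(z)=\max\{0,1-|z|\}$, whose Fourier transform is $S(z)=(\sin(\pi z)/(\pi z))^2$. For a width $\lambda>0$, define

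$$f_{p,s}(t)=\frac p\lambda\sum_{k\in\mathbb Z}\Lambda\Big(\frac{t-s-kp}\lambda\Big)-1=\sum_{j\ne0}S\Big(\frac{j\lambda}p\Big)\,e\Big(\frac{j(t-s)}p\Big). \tag{4}$$

The Fourier series converges absolutely. Let $U_T=\{t:[t-\lambda,t+\lambda]\subset\Theta(0,T)\}$. Since $\Theta(0,T)$ is a union of at most $\nu(0,T)+1$ intervals, Assumption 2 gives

$$|U_T|\ge\sigma T-\kappa-2\lambda(\nu(0,T)+1). \tag{5}$$

Every point of $U_T$ is at distance at least $\lambda$ from the closure $\overline\Xi$. Consequently,

$$s+p\mathbb Z_{\ge0}\subset\overline\Xi\quad\Longrightarrow\quad f_{p,s}=-1\ \text{ on }U_T\cap[s,\infty). \tag{6}$$

*Proof of Proposition 2.* Take $\lambda=\sigma\tau_f/4$. Then (5) and Assumption 1 give $|U_T|\ge\sigma T/2-O(1)$. Let $f_\alpha$ be the function (4) for $p_\alpha$ and one of its trapped phases. By (6),

$$\frac{\sigma N^2}2\le\lim_{T\to\infty}\frac1T\int_0^T\Big(\sum_\alpha f_\alpha\Big)^2dt. \tag{7}$$

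The limit can be computed term by term, and only frequencies common to $f_\alpha$ and $f_\beta$ contribute to the mean of $f_\alpha f_\beta$. Put $g=\gcd(p_\alpha,p_\beta)$. If $g=0$, there are no such frequencies. Otherwise they are the nonzero multiples of $1/g$, and the mean is at most

$$\sum_{j\ne0}S(j\lambda/g)^2\le\sum_{j\ne0}S(j\lambda/g)=\frac g\lambda\sum_{k\in\mathbb Z}\Lambda(kg/\lambda)-1\le\frac g\lambda.$$

The equality is (4) with $p=g$ and $t=s$. In the last step, the terms with $k\ne0$ form a lower Riemann sum for $\int\Lambda=1$. Substituting in (7) gives (2). ∎

*Proof of Theorem 2.* By [9, Théorème 1.1], every set $\mathcal M$ of $N$ positive integers satisfies

$$\sum_{a,b\in\mathcal M}\frac{\gcd(a,b)}{\sqrt{ab}}\le N\exp\Big((2\sqrt2+o(1))\sqrt{\tfrac{\log N\,\log\log\log N}{\log\log N}}\Big)$$

as $N\to\infty$. The sum is thus at most $C_0Ne^{\sqrt{\log N}}$ for all $N\ge1$, with an absolute $C_0\ge1$. This bound extends to sets of positive reals. To see this, split the set into classes of mutually commensurable numbers. Each class can be rescaled to integers without changing its summands, and the summands between classes vanish.

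Take $N$ distinct trapped periods, all at most $F\tau_f$. Since $\gcd(p,q)\le F\tau_f\gcd(p,q)/\sqrt{pq}$ for any two of them, (2) yields

$$N\le Ye^{\sqrt{\log N}},\qquad Y=8C_0X.$$

Taking logarithms and solving the quadratic inequality gives $\sqrt{\log N}\le1+\sqrt{\log Y}$. Hence $N\le CXe^{\sqrt{\log X}}$. By Proposition 1(i), each vulnerable $\varepsilon\le\bar\varepsilon$ equals $4d_ip$ for some degree $d_i$ and some trapped $p\le F\tau_f$. This proves the upper bound.

For the lower bound, take $\Xi=\bigcup_{m\ge0}[m\tau_f,m\tau_f+\tau_f/\tau_d)$. If ε is a multiple of $4d_*\tau_f$, then every $\Delta_i$ is a multiple of $\tau_f$. All polls are blocked, and the state never moves. ∎

*Proof of Theorem 3.* (i) By Proposition 1(i), it suffices to show that $\mathcal P$ is null. Suppose not. Then for some $0<a<b$ and $s_0>0$, the set

$$A=\{p\in[a,b]:\ s+p\mathbb Z_{\ge0}\subset\overline\Xi\ \text{ for some }s\in[0,s_0]\}$$

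has positive measure. It is measurable, being the projection of a compact set.

For large $T$, take $\lambda=\sigma T/(4(\nu(0,T)+1))$. By (5), $|U_T\cap[s_0,\infty)|\ge\sigma T/4$. For $p\in A$, let $f_p$ be the function (4) with any phase allowed by the definition of $A$. Its Fourier coefficients have modulus at most $c_j=\min\{1,b^2/(\lambda j)^2\}$.

The weight $w(t)=S(t/(2T))$ is nonnegative and exceeds $1/3$ on $[0,T]$. Its Fourier transform is $2T\Lambda(2T\xi)$. Therefore

$$\Big|\int_{\mathbb R}f_pf_q\,w\,dt\Big|\le2T\,\Gamma(p,q),\qquad\Gamma(p,q)=\sum_{j,j'\ne0}c_jc_{j'}\,\mathbf 1\Big[\Big|\frac jp-\frac{j'}q\Big|\le\frac1T\Big].$$

The kernel $\Gamma$ is bounded and does not depend on the phases. For any $p_1,\dots,p_N\in A$, integrating $(\sum_\alpha f_{p_\alpha})^2w$ and using (6) gives $\sigma N^2/24\le\sum_{\alpha,\beta}\Gamma(p_\alpha,p_\beta)$. Average this over independent uniform points of $A$ and let $N\to\infty$. We obtain

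$$\frac{\sigma|A|^2}{24}\le\int_a^b\!\!\int_a^b\Gamma(p,q)\,dp\,dq. \tag{8}$$

On $[a,b]$, the map $p\mapsto j/p$ is monotone with slope at least $|j|/b^2$ in modulus. The same holds for $q\mapsto j'/q$. So the indicator with indices $j,j'$ has integral at most $2b^3/(T\max\{|j|,|j'|\})\le2b^3/(T\sqrt{|jj'|})$. Moreover,

$$\sum_{j\ne0}\frac{c_j}{\sqrt{|j|}}\le2\int_0^\infty\min\Big\{1,\frac{b^2}{\lambda^2z^2}\Big\}\frac{dz}{\sqrt z}=\frac{16}3\sqrt{\frac b\lambda}.$$

The right side of (8) is thus at most

$$\frac{58\,b^4}{T\lambda}=\frac{232\,b^4}{\sigma}\cdot\frac{\nu(0,T)+1}{T^2}.$$

This tends to zero along a sequence of times, contradicting $|A|>0$.

(ii) Choose positive integers $k_1<k_2<\cdots$ such that $\chi(t)\ge2^j(t+1)$ for $t\ge k_j$. Let $J(t)=\#\{j:k_j\le t\}$. The set

$$\mathcal C=\Big\{1+\sum_{j\ge1}b_j8^{-k_j}:\ b_j\in\{0,1\}\Big\}$$

is uncountable.

Fix an integer $k\ge0$ and put $j=J(k)+1$, so that $k<k_j$ and $j\le k_j$. Fixing the first $J(k)$ digits splits $k\mathcal C$ into $2^{J(k)}$ sets, each of diameter at most $\frac87k\,8^{-k_j}<4^{-k_j}\le2^{-j-k}$. Cover each by a half-open interval of length $2^{-j-k}$ starting at its minimum, which is at least $k$.

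Let $\Xi$ be the union of these intervals over all $k$. Then $|\Xi|\le\sum_k2^{-k-1}=1$, and $\nu(0,t)\le(t+1)2^{J(t)}\le\chi(t)$ for $t\ge k_1$. For each $p\in\mathcal C$ we have $p\mathbb Z_{\ge0}\subset\Xi$, so all polls are blocked when $\varepsilon=4d_*p$. ∎

*Proof of Proposition 3.* Let $K_j=T_j^2$ and $R_j=Q_1\cdots Q_j$. Let $\psi_j$ and $W_j$ witness the compressibility of $Q_j$. On the epoch $[T_{j-1},T_j)$, declare

$$t\in\Xi\iff\lfloor R_jt\rfloor\in W_j+\{0,1,\dots,K_j\}\pmod{Q_j}. \tag{9}$$

This condition has period $1$ in $t$ and selects a fraction at most $(K_j+1)/K_j^2\le2/T_j^2$ of each period. The epoch therefore contributes at most $2/T_j$ to $|\Xi|$. The set $\Xi\cap[0,T_j)$ is a union of half-open cells of the grid $R_j^{-1}\mathbb Z$. Hence $\Xi$ is a DoS signal and $\nu(0,T_j)\le T_jR_j$.

Now let $p>0$, and put $z_j=\lfloor R_jp\rfloor\bmod Q_j$. Representing residues by $0,\dots,Q_j-1$, define

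$$\varphi=\sum_{j\ge1}\frac{\psi_j(z_j)}{R_j}.$$

For $l<j$, the ratio $R_j/R_l$ is a multiple of $Q_j$. Also, $R_j\sum_{l>j}(Q_l-1)/R_l=1$. So, modulo $Q_j$,

$$R_jp\equiv z_j+\theta,\qquad R_j\varphi\equiv\psi_j(z_j)+\theta',$$

where $0\le\theta<1$ and $0\le\theta'\le1$. For $1\le k\le K_j$ it follows that

$$\lfloor R_j(\varphi+kp)\rfloor\equiv\psi_j(z_j)+kz_j+\lfloor\theta'+k\theta\rfloor,\qquad0\le\lfloor\theta'+k\theta\rfloor\le K_j.$$

Thus $\varphi+kp$ satisfies the right side of (9).

For all large $k$, the point $\varphi+kp$ lies in an epoch $j$ with $T_j\ge1/p$. Then $k\le T_j/p\le K_j$, and so $\varphi+kp\in\Xi$. Hence $p\in\mathcal P$. ∎

*Proof of Theorem 4.* We take the compressible moduli from [10, Section 5]. Let $K\ge2$, let $Q$ be the product of the first $m=\lceil8\log_2K\rceil$ odd primes, and let $\psi(z)=z^2$. Modulo an odd prime $\ell$,

$$z^2+kz=(z+k/2)^2-k^2/4$$

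takes $(\ell+1)/2\le2\ell/3$ values for each $k$. By the Chinese remainder theorem,

$$\#W\le(K+1)(2/3)^mQ\le(K+1)K^{-4}Q\le Q/K^2.$$

So $Q$ is $K$-compressible. Chebyshev's bound gives $\log Q=O(m\log m)$.

Apply Proposition 3 with these moduli and $T_j=2^{2^{j+r}}$, where the integer $r\ge2$ is so large that $\sum_{j\ge1}2/T_j\le\delta$. Then $\log Q_j=O((j+r)2^{j+r})$, and the same bound holds for $\log(T_jQ_1\cdots Q_j)$, with absolute constants.

For $T_{j-1}<t\le T_j$ we have $2^{j+r}\le2\log_2t$, so $\nu(0,t)\le t^{C\log\log t}$. For $t\le T_0$ we have $\nu(0,t)=0$. Finally, $0\notin\Xi$ and $\mathcal P=(0,\infty)$, so Proposition 1(ii) applies to every graph, edge and ε. ∎

*Proof of Corollary 1.* Suppose that (3) fails. Since $B_k(N)$ is nondecreasing in $k$, there are $c>0$ and infinitely many $N$ with $B_{\lceil N^c\rceil}(N)\le N^{1-c}$. For large such $N$, put $T=\lfloor N^{c/4}\rfloor$. Then $T^2+1\le N^c$ and $N^{1-c}\le N/T^4$. Reducing the extremal set modulo $N$ shows that $N$ is $T^2$-compressible.

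Set $T_0=1$ and choose such pairs $(N_j,T_j)$ with $T_j\ge2T_{j-1}$ and $N_j\ge N_1\cdots N_{j-1}$. Proposition 3 gives a signal with $|\Xi|\le2$, which therefore satisfies Assumption 2, and with

$$\nu(0,T_j)\le T_jN_j^2\le T_j(2T_j)^{8/c}.$$

By Proposition 1(ii), $\mathcal V=(0,\infty)$. This contradicts the assumed extension for $\gamma=2+8/c$. ∎

*Proof of Theorem 5.* (i) We first show that, for almost every $p$, the trapped phases of $p$ form a null set.

Fix $0<a<b$. Draw $p$ uniformly from $[a,b]$, and then $s$ uniformly from $[0,p)$. Write

$$\Theta_T=\Theta(0,T),\quad\mu=|\Theta_T|,\quad r(y)=|\Theta_T\cap(\Theta_T-y)|,\quad Z_T=p\sum_{k\in\mathbb Z}\mathbf 1_{\Theta_T}(s+kp).$$

Integration over $s$ gives $\mathbb E[Z_T\mid p]=\mu$ and $\mathbb E[Z_T^2\mid p]=p\sum_{j\in\mathbb Z}r(jp)$. Integrating over $p$ and substituting $y=jp$, we get

$$\mathbb EZ_T^2\le b\mu+2\int_0^\infty r(y)\omega(y)\,dy,\qquad\omega(y)=\frac1{b-a}\sum_{y/b\le j\le y/a}\frac y{j^2}.$$

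The function $\omega$ is bounded, is independent of $T$, and tends to $1$ as $y\to\infty$. Moreover, $0\le r\le\mu$ and $2\int_0^\infty r=\mu^2$. Splitting the integral at a large fixed $y$ gives $\mathbb EZ_T^2\le(1+\zeta)\mu^2+O_\zeta(\mu)$ for every $\zeta>0$.

Since $\mu\to\infty$, it follows that $Z_T/\mu\to1$ in mean square. As $Z_T$ is nondecreasing in $T$, it tends to infinity almost surely. So $s+p\mathbb Z$ almost surely meets $\Theta$ infinitely often, and then it contains no trapped phase of $p$. Fubini's theorem proves the claim.

For almost every ε, the claim applies to all the periods $\Delta_i$. Fix such an ε and any $\bar x$. To the solution started at $t_0$, associate the set of pairs $(i,k)$ for which the $k$-th poll of node $i$ is active. By Proposition 1(i) this set is finite, so it has countably many possible values.

Two solutions with the same set coincide as functions of $t-t_0$, and so do their poll times. This follows by induction over the polls in chronological order, because each update depends only on the current state and on whether the poll is active. Hence there is a countable set $\mathcal D$, independent of $t_0$, such that all polls occur in $t_0+\mathcal D$.

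If consensus fails, Proposition 1(i) shows that $t_0+\mathcal D$ contains a trapped phase of some $\Delta_i$. Such $t_0$ lie in a countable union of null sets.

(ii) The starting times $t_0\in[T,T+1]$ for which $t_0+k\Delta_i\in\Theta$ for some $i$ and some $k\ge0$ have measure at most

$$\sum_i(1+1/\Delta_i)\,|\Theta\cap[T,\infty)|.$$

This is less than $1$ for large $T$. For the remaining starting times in $[T,T+1]$, every poll is blocked. ∎

## IV. Numerical Example

We use the network of [1], a complete graph on five nodes, so that $\Delta_i=\varepsilon/16$. We keep the duty cycle of 55% used there, but take a fast periodic attack:

$$\Xi=\bigcup_{m\ge0}[m\tau_f,(m+0.55)\tau_f),\qquad\tau_f=1.25\cdot10^{-4}.$$

Theorem 1 certifies only $\varepsilon<0.0009$.

Here $\mathcal V$ can be computed exactly. If $p/\tau_f$ is irrational, every progression of difference $p$ is dense modulo $\tau_f$, so $p$ is not trapped. If $p/\tau_f$ has reduced denominator $q$, the progression visits $q$ equally spaced phases. These can fit in the jammed arc exactly when $1-1/q<0.55$, that is, when $q\le2$. In that case phase $0$ is trapped and all polls are blocked. With Proposition 1(i), this gives

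$$\mathcal V=\{0.001,\ 0.002,\ 0.003,\dots\}.$$

For $\varepsilon=0.02$ the network is frozen. For $\varepsilon=0.0205$ it reaches consensus from every initial condition, although the nodes retry less often and the left side of (1) equals $10.8$.

## V. Conclusion

Against a fixed DoS signal of bounded frequency and duty cycle below one, the protocol of [1] fails only at a discrete set of tunings, whether or not the PoC condition holds. Almost every tuning remains safe when the number of attacks grows subquadratically. With quasi-polynomial growth, one signal of arbitrarily small total duration makes every tuning vulnerable.

Three questions remain open: the growth rate at which all tunings can first become vulnerable, the subpolynomial factor in Theorem 2, and the consensus time for tunings close to a vulnerable one.
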